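# The Local Rate of One-Factorization Predictor Corrector Methods for Semidefinite Programming, and a Doubled Corrector

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study predictor corrector methods in which the corrector reuses the matrix of the predictor, as in the method of Lin and Saigal and in Mehrotra's rule. We treat the HKM, dual HKM and NT directions with a common primal and dual step. We assume a unique optimal pair, strictly complementary and with both matrices nonzero.

These methods have a speed limit that depends neither on the data nor on the dimension. In a sufficiently narrow fixed neighborhood of the central path, the threshold for a sustainable ratio of successive gaps is $0.0620\ldots$ for the first rule and $0.0505\ldots$ for the second. Smaller ratios can be sustained only from exceptional points. These fill a vanishing fraction of the neighborhood as the gap tends to zero, and have measure zero once the steps are prescribed. In wide neighborhoods, superlinear convergence with predictor steps tending to one is exceptional in the same sense.

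The obstruction disappears when the second order term of the corrector is doubled. This gives an infeasible start method of Q-order $\sqrt2$. It uses one factorization and eventually two solves per iteration, and keeps the usual $O(n\log(1/\epsilon))$ bound.

**Key words:** Semidefinite programming, Interior point methods, Predictor corrector method, Local convergence, Infeasible start.

**Abbreviated title:** A doubled corrector

## 1 Introduction

We are concerned with the semidefinite program

$$\text{minimize } C\bullet X\quad\text{subject to } A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0, \tag{1}$$

and its dual

$$\text{maximize } b^Ty\quad\text{subject to } \sum_{i=1}^m y_iA_i+S=C,\quad S\succeq0. \tag{2}$$

The matrices are symmetric of order $n$, and the $A_i$ are linearly independent. An *optimal pair* is a feasible $(X,S)$ with $X\bullet S=0$. All our local results use the following hypothesis.

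**Assumption A** There is exactly one optimal pair $(X^*,S^*)$. It satisfies $X^*+S^*\succ0$, and $r=\operatorname{rank}X^*$ satisfies $0<r<n$.

Uniqueness and strict complementarity are generic, Alizadeh, Haeberly and Overton [1].

Most of the work in an interior point iteration goes into forming and factoring the Schur complement. Lin and Saigal [7] therefore let the corrector use the matrix of the predictor. They observed quick final convergence, and suggested that a higher asymptotic rate would come from raising the step fraction from $0.99$ towards one. Mehrotra's rule [10], used in codes such as CSDP [3] and SDPT3 [18], reuses the matrix in the same way. In linear programming such reuse is compatible with quadratic and faster convergence, Gonzaga and Tapia [5], Wright and Zhang [19].

We show that semidefinite programming is different. Near the solution, the error has a component in the block that couples the ranges of $X^*$ and $S^*$. When the step is long, symmetrization of the Newton equation causes each solve to remove only half of this component. Positive definiteness confines the component to the order of the square root of the gap. Two solves thus gain a factor of about 4 in the component, and only about 16 in the gap.

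Theorems 10 and 11 make this precise in narrow neighborhoods. Outside an exceptional set of starting points, the thresholds for the ratio of successive gaps are

$$\tau_{LS}=0.0620\ldots,\ \text{ the root in }(0,1)\text{ of }(1-\tau^2)^2=16\tau,\qquad \tau_M=\tfrac52-\sqrt6=0.0505\ldots$$

for the two rules. Theorem 12 gives a qualitative version in wide neighborhoods, and Section 6 gives an example that needs no neighborhood at all. The same analysis singles out 2 as the only limiting weight of the second order term that avoids the obstruction. Theorem 13 shows that this weight gives Q-order $\sqrt2$.

The closest earlier work concerns methods that form a new matrix for each corrector. Kojima, Shida and Shindoh [6] gave an example showing that the HKM predictor can be blocked in a fixed neighborhood. They, and Luo, Sturm and Zhang [9] for the NT direction, obtained superlinear convergence by shrinking the neighborhood. Potra and Sheng [14, 15] found sufficient conditions, among them that $X_kS_k$ be small relative to the square root of the gap. Sim [17] treats feasibility problems, and Mohammad-Nezhad, Sampourmahani and Terlaky [11] treat the failure of strict complementarity. The importance of the off-diagonal block and the square root scaling are known from these works and from Lu and Monteiro [8].

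The AHO direction is a true Newton direction and converges fast [2], even to high order with one factorization [16]. It is more expensive, however, and is not scale invariant. Weighted correctors have been used in linear programming by Colombo and Gondzio [4], and a recent one-factorization arc search method is due to Yamashita and Yang [20]. To our knowledge, neither the thresholds nor the effect of the weight 2 has been observed before.

Section 2 defines the iterations and Section 3 collects basic results. Section 4 analyzes one iteration, and Section 5 proves the main theorems. Section 6 contains the example and Section 7 the conclusions.

## 2 The Method

We write $Z=(X,S)$ and omit $y$, which is determined by $S$ and the residual. The norm $\|\cdot\|$ is the Frobenius norm, also for pairs, and $\operatorname{sym}R=\frac12(R+R^T)$. Let

$$\mathcal L=\{(X,S): A_i\bullet X=0\text{ for all } i,\ \ S\in\operatorname{span}(A_1,\dots,A_m)\}.$$

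This space has dimension $n(n+1)/2$, and $X\bullet S=0$ on it.

Fix a positive definite pair $Z_0$ and a number $t_0>0$, and put $\theta=t/t_0$. Let $\mathcal A(0)$ be the set of pairs satisfying the equations in (1) and (2), and let

$$\mathcal A(t)=\theta Z_0+(1-\theta)\mathcal A(0)+\mathcal L .$$

A point of $\mathcal A(t)$ is said to be at *level* $t$. Its residuals are $\theta$ times those of $Z_0$. Taking $Z_0$ feasible gives feasible start methods.

For positive definite $Z\in\mathcal A(t)$, $0<t\le t_0$, put $d=\|S^{1/2}XS^{1/2}/t-I\|$. The narrow neighborhood $N(\beta)$ consists of those $(Z,t)$ with $d\le\beta$. The wide neighborhood $N_\infty(\kappa)$, $\kappa>1$, consists of those for which the eigenvalues of $XS/t$ lie in $[1/\kappa,\kappa]$.

Let $W$ be $S$ (HKM), or $X^{-1}$ (dual HKM), or the positive definite solution of $WXW=S$ (NT); see [13]. An iteration has parameters $(\tau,\gamma,\omega)$ with $0\le\gamma\le\tau\le1$ and $0\le\omega\le4$. The value $\tau=0$ occurs only as a limit. The predictor $\Delta=(\Delta X,\Delta S)$ and the corrector $\bar\Delta=(\bar\Delta X,\bar\Delta S)$ solve

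$$Z+\Delta\in\mathcal A(0),\qquad \operatorname{sym}\big(W[\Delta X\,S+X\Delta S+XS]\big)=0, \tag{3}$$

$$\bar\Delta\in\mathcal L,\qquad \operatorname{sym}\big(W[\bar\Delta X\,S+X\bar\Delta S-\gamma(tI-XS)+\omega\,\Delta X\Delta S]\big)=0. \tag{4}$$

These systems have the same matrix. The next point is

$$Z_+=Z+(1-\tau)\Delta+\bar\Delta\in\mathcal A(t_+),\qquad t_+=\tau t. \tag{5}$$

A *run* is an infinite sequence $(Z_k,t_k)$, $k\ge1$, of positive definite points generated in this way. The decisive quantity will be

$$\varphi=\frac{1+\tau}{2}-\gamma-\frac\omega4 .$$

We compare three rules.

| Rule | $\tau$ | $\gamma$ | $\omega$ | $\varphi$ |
|---|---|---|---|---|
| LS, step $\alpha\in(0,1)$ | $1-\alpha$ | $\tau$ | $\alpha^2$ | $(1-\tau^2)/4$ |
| M, step $a\in(0,1]$, centering $\sigma\in[0,1]$ | $1-a+a\sigma$ | $a\sigma$ | $a$ | $\ge(1-2\tau)/4$, with equality if $a=1$ |
| Doubled, step $\alpha\in(0,1)$ | $1-\alpha$ | $\tau$ | $2\alpha$ | $0$ |

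For $W=S$, these equations amount to solving the unsymmetrized equation and keeping the symmetric part of the primal direction. Under rule LS, (3) shows that the right hand side of the corrector is equivalent to $\tau tI-(X+\alpha\Delta X)(S+\alpha\Delta S)$. For feasible points with $t=X\bullet S/n$, rule LS is therefore the predictor and corrector of [7, Section 6.2], and rule M is Mehrotra's iteration with a common step. For infeasible points we keep the target proportional to the residual, as in [14], whereas [7] resets it to the current gap.

The iteration is invariant under

$$X\to QXQ^T,\qquad S\to cQ^{-T}SQ^{-1},\qquad t\to ct\qquad(Q\text{ nonsingular},\ c>0), \tag{6}$$

with the data transformed accordingly. We may thus *normalize* a given iterate so that $t=1$ and $W=I$. In this normalization let $h=\|\Delta\|$ and $\nu=\|\Delta X\Delta S\|$.

The new method follows. It uses the fast and safe steps familiar from [19].

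**Step 0** Choose $\rho>0$. Let $Z_1=Z_0=(\rho I,\rho I)$, $t_1=t_0=\rho^2$, $\chi=\sqrt2-1$ and $k=1$.

**Step 1** Predictor Step: Solve (3), and put $\zeta_k=\max\{d_k,\ \nu_k^{2\chi},\ \theta_k^{\chi}\}$.

**Step 2** Doubled Corrector Step: If $\zeta_k\le1/(k+1)$, compute (4) and (5) by the doubled rule with $\tau=\zeta_k$. If this gives a point of $N(1/10)$, accept it and go to Step 4.

**Step 3** Safe Corrector Step: Compute (4) and (5) by rule LS with $\alpha=1/(10\max\{1,h_k\})$.

**Step 4** Increase $k$ by one and return to Step 1.

## 3 Basic Results

The first two lemmas are standard [12, 13]. At a normalized point, $\Lambda=XS$ is symmetric, and $(X,S)$ is $(\Lambda,I)$, $(I,\Lambda)$ or $(\Lambda^{1/2},\Lambda^{1/2})$. Hence $\|X-I\|\le d$ and $\|S-I\|\le d$. For a pair $D=(D_X,D_S)$ of symmetric matrices, put $JD=\operatorname{sym}(D_XS+XD_S)$.

**Lemma 1** *Let $Z$ be normalized and $D_X\bullet D_S=0$. Then $JD=0$ implies $D=0$. If $d\le1/10$, then $\|D\|\le1.2\|JD\|$.*

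**Proof:** In a common eigenbasis of $X$ and $S$, the equation $JD=0$ makes each entry of $D_S$ a negative multiple of the same entry of $D_X$. Orthogonality then gives $D=0$. Also $\|D_X+D_S\|=\|D\|$, so $\|JD\|\ge(1-\sqrt2\,d)\|D\|$. ∎

In particular, (3) and (4) have unique solutions.

**Lemma 2** *If $R$ is similar to a symmetric matrix $B$, then $\|B\|\le\|\operatorname{sym}R\|$.*

**Proof:** $\|B\|^2=\operatorname{trace}R^2=\|\operatorname{sym}R\|^2-\|R-\operatorname{sym}R\|^2$. ∎

Let $Z^*$ be an optimal pair and $Z^\theta=\theta Z_0+(1-\theta)Z^*$. Every $Z\in\mathcal A(t)$ has $Z-Z^\theta\in\mathcal L$, so

$$X\bullet S^\theta+X^\theta\bullet S=X\bullet S+X^\theta\bullet S^\theta. \tag{7}$$

Under Assumption A we use (6) to arrange $X^*=\operatorname{diag}(I_r,0)$ and $S^*=\operatorname{diag}(0,I_{n-r})$, and partition all matrices accordingly.

**Lemma 3** *Under Assumption A, the blocks $(X_{22},\,S_{11},\,X_{12}+S_{12})$ are linear coordinates on $\mathcal L$.*

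**Proof:** The dimensions agree. If these blocks vanish for some $D=(X,S)\in\mathcal L$, then $0=X\bullet S=-2\|X_{12}\|^2$. So only $X_{11}$ and $S_{22}$ can be nonzero, and $Z^*+cD$ is an optimal pair for small $c$. Uniqueness gives $D=0$. ∎

## 4 Analysis of the Method

Assumption A is in force in this section, except in the first two parts of Lemma 9. Constants may depend on the problem and on $Z_0,t_0$, unless they are called absolute.

We give a point at level $t$ the *coordinates*

$$\eta=\sqrt t,\qquad U=X_{22}/t,\qquad V=S_{11}/t,\qquad w=(X_{12}+S_{12})/\eta .$$

Apply (6) with $Q=\operatorname{diag}(I,\eta^{-1}I)$ and $c=1/t$. This fixes $Z^*$ and replaces $t$ by 1 in (4). By Lemma 3, it takes the set $j\theta(Z_0-Z^*)+\mathcal L$ to the set of pairs

$$E_\eta(U,V,w,j)=\left(\begin{bmatrix}\eta p&x\\x^T&U\end{bmatrix},\begin{bmatrix}V&s\\s^T&\eta p'\end{bmatrix}\right),\qquad x+s=w, \tag{8}$$

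where $p,p',x,s$ are fixed linear functions of $(w,\eta U,\eta V,\eta j)$. The scaled iterate is $Z^*+E_\eta(U,V,w,1)$. The predictor has the form (8) with $j=-1$, and the corrector has it with $j=0$.

Formula (8) makes sense for all real $\eta$. For $j=0$ its two matrices are orthogonal when $\eta>0$, and hence for all $\eta$, since this is a polynomial identity. At $\eta=0$ the pair does not depend on $j$, and we obtain

$$x\bullet s=0,\qquad\|x\|^2+\|s\|^2=\|w\|^2\qquad(\eta=0). \tag{9}$$

Let $\Omega$ be the open set of $(U,V,w,\eta)$ for which the scaled iterate is positive definite. By Lemma 1, the scaled equations (3) and (4) are nonsingular square systems for the coordinates of the two directions throughout $\Omega$. Let $(\hat U,\hat V,\hat w)$ be $(U,V,w)$, plus $1-\tau$ times the coordinates of the predictor, plus those of the corrector. The coordinates of the next point are then

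$$U_+=\hat U/\tau,\qquad V_+=\hat V/\tau,\qquad w_+=\hat w/\sqrt\tau,\qquad\eta_+=\sqrt\tau\,\eta. \tag{10}$$

We write $\delta=\|U-I\|+\|V-I\|$ and $e=\|w\|+|\eta|$.

**Lemma 4** *The functions $\hat U,\hat V,\hat w$ are analytic on $\Omega$ and affine in the parameters. As functions of $(w,\eta)$, the first two are even and the third is odd. Uniformly for $(U,V)$ in a compact set of positive definite pairs, as $e\to0$,*

$$\hat U=(\tau-\gamma)U+\gamma I+O(e^2),\qquad\hat V=(\tau-\gamma)V+\gamma I+O(e^2). \tag{11}$$

**Proof:** The systems are nonsingular and have analytic coefficients. Changing the sign of $(w,\eta)$ conjugates (8) by $\operatorname{diag}(I,-I)$. This preserves the equations, which gives the parity.

At $e=0$ we have $X=\operatorname{diag}(I,U)$ and $S=\operatorname{diag}(V,I)$. The directions with coordinates $(-U,-V,0)$ and $\gamma(I-U,I-V,0)$ make the square brackets in (3) and (4) vanish. This gives the leading terms of (11), and evenness gives the remainders. ∎

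**Lemma 5** *For small $t$, the coordinates of the points of $N_\infty(\kappa)$ lie in a fixed compact subset of $\Omega$. On $N(1/10)$, each of $\|U-I\|$, $\|V-I\|$ and $\|w\|$ is at most $1.2\,d+O(\eta)$.*

**Proof:** The right side of (7) is $O(t)$. Hence, before scaling, $X$ and $S$ are bounded, and $X_{22}$ and $S_{11}$ are $O(t)$. The scaled matrices have bounded diagonal blocks, so they are bounded. The eigenvalues of their product are at least $1/\kappa$, so their inverses are bounded too. This proves the first claim.

Consequently, replacing $\eta$ by 0 changes $d$ by $O(\eta)$. At $\eta=0$, let $V_0=V-ss^T\succ0$. Then $S=FF^T$ with $F=\begin{bmatrix}V_0^{1/2}&s\\0&I\end{bmatrix}$. Computing $F^TXF$ gives

$$d^2=\|V_0-I\|^2+2\|V_0^{1/2}w\|^2+\|U-x^Tx+w^Tw-I\|^2\qquad(\eta=0). \tag{12}$$

If $d\le1/8$, then $\|w\|^2\le\frac47d^2\le d/14$. By (9), both $\|U-I\|$ and $\|V-I\|$ are at most $d+2\|w\|^2\le1.2\,d$. ∎

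The next proposition contains the main computation.

**Proposition 6** *If $\delta+e$ is small, then up to errors $O(e(\delta+e))$,*

$$\hat w=\varphi\,w,\qquad\Delta X\Delta S=\begin{bmatrix}0&0\\ \frac12w^T&0\end{bmatrix},$$

*and $\hat U,\hat V$ equal their leading terms in (11). At $\eta=0$, the smallness condition and the constants are absolute.*

**Proof:** Consider a direction with coordinates $(\tilde U,\tilde V,\tilde w)$, where $\tilde U,\tilde V$ have bounded spectral norm and $\tilde w=O(e)$. Its off-diagonal blocks $\tilde x,\tilde s$ are $O(e)$ and sum to $\tilde w$. Up to $O(e^2)$,

$$\Delta X\,S+X\Delta S=\begin{bmatrix}\tilde V&\tilde w\\ \tilde x^TV+U\tilde s^T+\tilde Us^T+x^T\tilde V&\tilde U\end{bmatrix},\qquad XS=\begin{bmatrix}V&w\\x^TV+Us^T&U\end{bmatrix}. \tag{13}$$

For $(\tilde U,\tilde V)=(-U,-V)$, the square bracket in (3) and the product $\Delta X\Delta S$ are therefore, up to $O(e^2)$,

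$$\begin{bmatrix}0&w+\tilde w\\(V\tilde x+\tilde sU)^T&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0&0\\-(V\tilde x+\tilde sU)^T&0\end{bmatrix}. \tag{14}$$

Write $\approx$ for equality up to $O(e(\delta+e))$. We have $V\tilde x+\tilde sU\approx\tilde w$. So for $\tilde w=-w/2$ the bracket is, up to this error, a skew matrix of norm $O(e)$. Since $W=I+O(\delta+e)$ in spectral norm, this trial direction leaves a residual $\approx0$ in (3).

The operator of the linear system is within $O(\delta+e)$ of the map $(\tilde U,\tilde V,\tilde w)\mapsto\begin{bmatrix}\tilde V&\tilde w\\\tilde w^T&\tilde U\end{bmatrix}$, so its inverse is bounded. The predictor thus has coordinates $\approx(-U,-V,-w/2)$, and (14) gives the formula for $\Delta X\Delta S$.

For the corrector, try the coordinates $(\gamma(I-U),\gamma(I-V),\bar w)$ with $\bar w=O(e)$. By (13), the square bracket in (4) is

$$\approx\begin{bmatrix}0&\bar w+\gamma w\\(\bar w+\gamma w+\frac\omega2w)^T&0\end{bmatrix}.$$

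This matrix is skew for $\bar w=-(\gamma+\omega/4)w$. As before, the true corrector is $\approx$ this trial direction. Adding the two steps gives

$$\hat w\approx w-\tfrac12(1-\tau)w-(\gamma+\tfrac\omega4)w=\varphi w,$$

and the claims for $\hat U$ and $\hat V$.

At $\eta=0$ the terms $\eta p,\eta p'$ are absent, and (9) bounds the off-diagonal blocks. Every product is then estimated by $\|RR'\|\le\|R\|_2\|R'\|$ or its transpose. Neither the data nor the dimension enters. ∎

For wide neighborhoods we need two facts that hold far from the central path.

**Proposition 7** *Let $(U,V,w,0)\in\Omega$.*

1. *For $(\tau,\gamma,\omega)=(0,0,1)$, the derivative $\partial\hat w/\partial w$ at $(U,V,0,0)$ is nonsingular.*
2. *If both matrices of $Z+\Delta$ are positive semidefinite, then $w=0$.*

**Proof:** We first note that

$$x\bullet s=0\ \text{ and }\ Vx+sU=0\quad\text{imply}\quad x=s=0, \tag{15}$$

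because then $\operatorname{trace}(s^TV^{-1}sU)=0$.

For part 1, $W=\operatorname{diag}(W_1,W_2)$ at $w=0$. Define linear maps by

$$J_0\tilde w=(V\tilde x+\tilde sU)W_2,\qquad J_1\tilde w=W_1\tilde w+J_0\tilde w .$$

The first is nonsingular by (9) and (15). The second is nonsingular by Lemma 1, applied to the direction with coordinates $(0,0,\tilde w)$. Let $\Gamma=J_1^{-1}J_0$.

By parity, the diagonal coordinates of the two directions have no term linear in $w$. Formulas (13) and (14) did not use the smallness of $\delta$. To first order they give $W_1w+J_1\tilde w=0$ for the predictor and $J_1\bar w=J_0\tilde w$ for the corrector. Thus $w+\tilde w=\Gamma w$ and $\bar w=\Gamma\tilde w$, and the derivative is $\Gamma^2$.

For part 2, the square bracket in (3) has trace zero, and $\Delta X\bullet\Delta S=0$ at $\eta=0$. So the two matrices of $Z+\Delta$ are orthogonal. By (9), their inner product is the sum of the traces of their $U$ and $V$ blocks. Semidefiniteness now forces $Z+\Delta=Z^*$. Equation (3) then says that $WR$ is skew, where

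$$R=(X-X^*)(S-S^*)=\begin{bmatrix}xs^T&0\\x^TV+Us^T&x^Ts\end{bmatrix}.$$

Suppose $W=S$. Then $Y=RS^{-1}$ is skew. With $V_0=V-ss^T$,

$$Y\begin{bmatrix}I\\0\end{bmatrix}=\begin{bmatrix}Y_{11}\\x^T+Us^TV_0^{-1}\end{bmatrix},\qquad Y\begin{bmatrix}s\\I\end{bmatrix}=\begin{bmatrix}0\\x^Ts\end{bmatrix}.$$

Skewness gives $s^TY_{11}+x^T+Us^TV_0^{-1}=0$. Multiply by $s$ on the right and take the trace. Since $Y_{11}$ is skew and $x\bullet s=0$, we get $\operatorname{trace}(Us^TV_0^{-1}s)=0$. So $s=0$, and then $x=0$. The case $W=X^{-1}$ follows by exchanging $X$ and $S$.

For the NT direction, normalize so that $X=S$. Then (3) reads $\Delta X+\Delta S=-X$, so $X=S=X^*+S^*$. Hence $S^*XSX^*=0$, a relation that is invariant under (6). In the scaling (8) it says $Vx+sU=0$, and (15) applies. ∎

We next show that a lower bound on $\hat w$ obstructs fast convergence.

**Proposition 8** *Let $\mathcal K$ be a compact convex set of positive definite pairs $(U,V)$. Let $\mathcal B=\mathcal K\times\{\|w\|\le e_0\}$, where $e_0>0$ and $\mathcal B\times\{0\}\subset\Omega$. Let $\mathcal P$ be a compact set of parameters on which $\tau\le\bar\tau$. Suppose that $\bar\tau<\varphi_1<\varphi_0$, and that $\|\hat w\|\ge\varphi_0\|w\|$ on $\mathcal B\times\{0\}$ for all parameters in $\mathcal P$.*

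*Then there are $K,\hat t>0$ such that the following hold for runs that stay in $\mathcal B$, have parameters in $\mathcal P$, and have $t_1\le\hat t$.*

1. *If $\|w_j\|>K\eta_j$ for some $j$, then $\liminf_k t_k/\varphi_1^{2k}>0$.*
2. *Given the parameter sequence, $t_1$ and $(U_1,V_1)$, at most one $w_1$ gives such a run with $\|w_k\|\le K\eta_k$ for all $k$.*

**Proof:** By smoothness, $\|\hat w\|\ge\varphi_0\|w\|-K_1\eta$ for small $\eta$. Let $K=K_1/(\varphi_0-\varphi_1)$. If $\|w\|>K\eta$, then (10) gives

$$\eta_+\|w_+\|=\eta\|\hat w\|\ge\varphi_1\eta\|w\|>K\varphi_1\eta^2\ge K\eta_+^2 .$$

So the condition persists, and $e_0\eta_k\ge\eta_k\|w_k\|\ge\varphi_1^{k-j}\eta_j\|w_j\|$ for $k\ge j$. This proves part 1.

For part 2, let $M(U,V)$ be $\partial\hat w/\partial w$ at $e=0$. Its singular values are at least $\varphi_0$. On the convex set $\mathcal K\times\{\|w\|\le K\eta\}$, Lemma 4 gives

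$$\frac{\partial(\hat U,\hat V;\hat w)}{\partial(U,V;w)}=\begin{bmatrix}(\tau-\gamma)\,\mathrm{Id}&0\\0&M(U,V)\end{bmatrix}+O(\eta).$$

For two runs as in part 2, put $f=\eta\|w-w'\|$ and $g=\eta^2\|(U,V)-(U',V')\|$. Changing first $(U,V)$ and then $w$, we obtain

$$f_+\ge(\varphi_0-K_2\eta)f-K_2g,\qquad g_+\le(\bar\tau+K_2\eta)g+K_2\eta^2f .$$

Let $c=(\varphi_0-\varphi_1)/(2K_2)$. For small $\hat t$, the inequality $g\le cf$ implies $f_+\ge\varphi_1f$ and $g_+\le c\varphi_1f\le cf_+$. Since $g_1=0$, we get $f_k\ge\varphi_1^{k-1}f_1$. But $f_k\le2Kt_k\le2K\bar\tau^{k-1}t_1$, so $f_1=0$. ∎

The last lemma deals with the safe step. Its second part adapts the usual estimate for infeasible starts [7, 14].

**Lemma 9** *Let $Z_0=(\rho I,\rho I)$, $t_0=\rho^2$ and $(Z,t)\in N(1/10)$.*

1. *Step 3 gives a positive definite point with $d_+\le(d+\alpha^2\nu)/4\le1/10$.*
2. *If some optimal pair has $X^*,S^*\preceq\lambda\rho I$ with $\lambda\ge1$, then $h\le40\lambda^2n$.*
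3. *Under Assumption A, $\nu\le50\,d+O(\eta)$ for small $t$.*

**Proof:** We normalize $Z$, and transform $Z_0$ and $Z^*$ along with it.

For part 1, we have $\alpha h\le0.1$, $\alpha^2\nu\le0.005$ and $\tau\ge0.9$. Lemma 1 gives $\|\bar\Delta\|\le1.2(d+\alpha^2\nu)\le0.126$. So $X_+$ and $S_+$ are within $0.33$ of $I$. By (3) and (4),

$$\operatorname{sym}(X_+S_+)-\tau I=\operatorname{sym}(\alpha\Delta X\bar\Delta S+\alpha\bar\Delta X\Delta S+\bar\Delta X\bar\Delta S).$$

The right side has norm at most $(\alpha h+\frac12\|\bar\Delta\|)\|\bar\Delta\|\le0.2(d+\alpha^2\nu)$. Divide by $\tau$ and apply Lemma 2.

For part 2, the right side of (7) is at most $1.1n+3\lambda n$. Since $X,S\succeq0.9I$, we get $\theta\operatorname{trace}(X_0+S_0)\le5\lambda n$. As $X^*\preceq\lambda X_0$ and $S^*\preceq\lambda S_0$, the pair $D=\theta(Z_0-Z^*)$ has $\|D\|\le10\lambda^2n$. Now $\Delta+D\in\mathcal L$ and $J(\Delta+D)=JD-\Lambda$. By Lemma 1,

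$$h\le\|D\|+1.2\big(1.1\sqrt2\,\|D\|+1.1\sqrt n\big)\le40\lambda^2n .$$

For part 3 we suppress terms $O(\eta)$. Let $\Pi$ be the orthogonal projector onto the range of $X^*$. Then $I-\Pi$ projects onto the range of $S^*$. Let $Y$ and $\Sigma$ be the compressions of $X^*$ and $S$ to the range of $\Pi$. The eigenvalues of $\Sigma^{1/2}Y\Sigma^{1/2}$ are the nonzero eigenvalues of $X^*S$, which are those of $V$. By Lemma 5,

$$\|X^*-\Pi\|=\|Y-I\|\le(\|V-I\|+\|\Sigma-I\|)/0.9\le2.5\,d .$$

The same bound holds for $\|S^*-(I-\Pi)\|$. So the components of $D=Z^*-Z$ are within $3.5d$ of $\Pi-I$ and $-\Pi$, whose product is zero. Hence $\|D_XD_S\|\le7d+(3.5d)^2\le8.3d$.

Since $X^*S^*=0$, we have $J(\Delta-D)=\operatorname{sym}(D_XD_S)$. Also $\Delta-D\in\mathcal L$, so $\|\Delta-D\|\le10d$. Therefore $\nu\le27d+(13.5d)^2\le50d$. ∎

## 5 Main Convergence Theorems

Fast runs cannot be excluded altogether, since $w$ may vanish identically. We call a family of runs in a neighborhood *exceptional* if, for all sufficiently small $t$:

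- **(E1)** the starting points at level $t$ of all its runs lie in a set occupying a fraction $O(t^{r(n-r)/2})$ of the volume of the neighborhood in $\mathcal A(t)$;
- **(E2)** for each prescribed sequence of parameters, the starting points at level $t$ of its runs with those parameters form a set of measure zero.

Property (E1) allows the parameters to be chosen adaptively in any way.

In the setting of Proposition 8, the runs with $\liminf t_k/\varphi_1^{2k}=0$ are exceptional. Indeed, $(U,V,w)$ are affine coordinates on $\mathcal A(t)$. For small $t$, the neighborhood is uniformly bounded in these coordinates and contains a fixed ball about $(I,I,0)$. Part 1 of the proposition confines the starting points to the slab $\|w\|\le K\sqrt t$, which gives (E1). The starting points described in part 2 form a closed set with at most one $w$ for each $(U,V)$, so Fubini's theorem gives (E2).

For feasible points, $X\bullet S=t(\operatorname{trace}U+\operatorname{trace}V)$. Both properties therefore also hold within the hyperplane $X\bullet S=nt$.

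**Theorem 10** *Let $\mathcal P$ be a compact set of parameters, with $\bar\tau=\max_{\mathcal P}\tau$ and $\varphi_*=\min_{\mathcal P}|\varphi|$. Suppose $\bar\tau<\varphi_*$ and $0<q<\varphi_*^2$. There is $\beta_0>0$, depending only on $\mathcal P$ and $q$, with the following property. Under Assumption A and for $0<\beta\le\beta_0$, the runs in $N(\beta)$ with parameters in $\mathcal P$ and $\liminf t_k/q^k=0$ are exceptional.*

**Proof:** Choose $\max\{\bar\tau,\sqrt q\}<\varphi_1<\varphi_0<\varphi_*$. By Proposition 6, $\|\hat w\|\ge\varphi_0\|w\|$ at $\eta=0$ whenever $\|U-I\|,\|V-I\|,\|w\|\le e_0$. Here $e_0$ depends only on $\varphi_*-\varphi_0$. Let $\beta_0=\min\{1/10,e_0/2\}$. By Lemma 5, the points of $N(\beta)$ satisfy these three bounds for small $t$. Now apply Proposition 8. ∎

If $\bar\tau<\varphi_*^2$, we can take $q>\bar\tau$, and then *all* runs in $N(\beta)$ with parameters in $\mathcal P$ are exceptional. At $(\tau,\gamma,\omega)=(0,0,\omega)$ we have $\varphi=(2-\omega)/4$. So in sufficiently narrow neighborhoods, superlinear convergence with any limiting weight other than 2 requires an exceptional tail.

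**Theorem 11** *Let Assumption A hold. Let $\tau_*=\tau_{LS}$ for rule LS and $\tau_*=\tau_M$ for rule M. For each $\bar\tau\in(0,1)$ other than $\tau_*$ there is $\beta_0>0$, depending only on $\bar\tau$, such that the following hold for $0<\beta\le\beta_0$.*

1. *If $\bar\tau<\tau_*$, the runs of the rule in $N(\beta)$ with $t_{k+1}\le\bar\tau t_k$ for all $k$ are exceptional.*
2. *If $\bar\tau>\tau_*$, every point of $N(\beta)$ at a sufficiently small level starts a run of the rule in $N(\beta)$ with $t_{k+1}=\bar\tau t_k$ for all $k$.*

**Proof:** For $\tau\le\bar\tau$, the table gives $\varphi\ge(1-\bar\tau^2)/4$ for rule LS and $\varphi\ge(1-2\bar\tau)/4$ for rule M. These bounds exceed $\sqrt{\bar\tau}$ exactly when $\bar\tau<\tau_*$. Part 1 follows from Theorem 10.

For part 2 take $\tau=\bar\tau$, with $a=1$ in rule M. Then $\gamma=\tau$ and $c=|\varphi|/\sqrt\tau<1$. At $\eta=0$, Proposition 6, (10) and (12) give

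$$\delta_+=O(d^2),\qquad\|w_+\|\le(c+O(d))\|w\|,\qquad\sqrt2\,\|w\|\le d+O(d^2),$$

with constants depending only on $\bar\tau$. Using (12) again, $d_+\le cd+O(d^2)$. By smoothness, a point of $N(\beta)$ at a small positive level is therefore mapped to a positive definite point with $d_+\le c\beta+O(\beta^2)+O(\eta)$. This is at most $\beta$ when first $\beta$ and then $\eta$ are small enough. ∎

Theorem 10 also covers runs that mix steps on both sides of the threshold. For example, let all $\tau_k\le1/8$ and let $\beta$ be below an absolute constant. Then, outside an exceptional family, $\liminf t_k^{1/k}$ is at least $0.06$ for rule LS and at least $0.035$ for rule M.

**Theorem 12** *Let Assumption A hold and let $\kappa>1$. There is $\bar\tau>0$, depending on the problem and on $\kappa$, such that the runs of rule LS or rule M in $N_\infty(\kappa)$ that satisfy*

$$\tau_k\le\bar\tau\quad\text{and}\quad Z_k+(1-\bar\tau)\Delta_k\succeq0\qquad\text{for all }k \tag{16}$$

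*are exceptional.*

**Proof:** Take the compact set of Lemma 5, and let $\mathcal K$ be the convex hull of its projection on $(U,V)$. By part 1 of Proposition 7 and compactness, there are $e_0>0$ and $\varphi_0\in(0,1)$ such that $\|\hat w\|\ge\varphi_0\|w\|$ on $\mathcal B\times\{0\}$ for all parameters near $(0,0,1)$. Both rules have such parameters when $\tau$ is small.

If $\bar\tau$ and $t$ are small, the second condition in (16) implies $\|w\|\le e_0$. Otherwise a limit point as $\bar\tau,t\to0$ would contradict part 2 of Proposition 7. Take $\varphi_1=\varphi_0/2$, reduce $\bar\tau$ below $\varphi_1^2$, and apply Proposition 8. ∎

Under the usual step rules, every run with $\tau_k\to0$ has a tail satisfying (16). In [7], the predicted point $Z_k+(1-\tau_k)\Delta_k$ is kept positive definite. In Mehrotra's rule at feasible points, $\sigma_k$ is a fixed positive power of one minus an admissible predictor step, and $\sigma_k\le\tau_k$.

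We now prove that the doubled corrector removes the obstruction.

**Theorem 13** *Let the method of Section 2 use any of the three directions and any $\rho>0$.*

1. *With no feasibility assumption, the iterates stay in $N(1/10)$. For $0<\epsilon\le1/2$, within $O(n\log(1/\epsilon))$ iterations either $\theta_k\le\epsilon$ or $h_k>40n$. In the first case the residuals have been reduced by the factor $\epsilon$, and $X_k\bullet S_k\le1.1n\rho^2\epsilon$. In the second case no optimal pair satisfies $X,S\preceq\rho I$.*
2. *Under Assumption A, Step 2 is accepted at every sufficiently late iteration, $t_k\to0$, and*
$$\lim_{k\to\infty}\frac{\log t_{k+1}}{\log t_k}=\sqrt2 .$$

**Proof:** Every iteration has $\tau_k\le1-1/(10\max\{1,h_k\})$. Part 1 thus follows from parts 1 and 2 of Lemma 9.

Under Assumption A the $h_k$ are bounded, so $t_k\to0$ at least geometrically. We claim that $\zeta_k\le1/(k+1)$ infinitely often. Otherwise all late steps are safe steps. Lemma 9 and $\alpha\le1/10$ then give $d_{k+1}\le d_k/2+O(\eta_k)$. So $d_k$, $\nu_k$ and $\zeta_k$ tend to zero geometrically, a contradiction.

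Now consider an iterate at which $\zeta$ is small. Lemma 5 gives $\delta+e=O(\zeta)$. In the scaling (8), $W$ is close to $I$, so $\nu$ is within a constant factor of $\|\Delta X\Delta S\|$. By Proposition 6,

$$\nu=O(e),\qquad\|w\|=O(\nu)+O(e\zeta).$$

The second relation gives $e=O(\nu+\eta)$. Since $1/\chi=1+\sqrt2$, it follows that $e^2=O(\zeta^{1+\sqrt2})$.

The doubled rule has $\gamma=\tau=\zeta$ and $\varphi=0$. By (10), (11) and Proposition 6,

$$\delta_+=O(e^2/\zeta)=O(\zeta^{\sqrt2}),\qquad e_+^2=O\big(e^2(\delta+e)^2/\zeta+\zeta\eta^2\big)=O(\zeta^{2+\sqrt2}).$$

The new coordinates are thus close to $(I,I,0,0)$. So the new point is positive definite and lies in $N(1/10)$, with $d_+=O(\delta_++e_+)$, $\nu_+=O(e_+)$ and $\theta_+=O(e_+^2)$. As $(2+\sqrt2)\chi=\sqrt2$, we obtain

$$\zeta_+\le K\zeta^{\sqrt2}$$

for a constant $K\ge1$. Hence, once the test in Step 2 is met at a large enough $k$, the step is accepted and the test is met again at $k+1$.

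From then on $\theta_{k+1}=\zeta_k\theta_k$, and

$$1\le\frac{\zeta_{k+1}}{\theta_{k+1}^\chi}\le K\,\frac{\zeta_k}{\theta_k^\chi}.$$

Therefore $\log\theta_{k+1}=\sqrt2\log\theta_k+O(k)$. Also $|\log\theta_k|\ge|\log\zeta_{k-1}|$, which grows exponentially in $k$. The limit follows. ∎

## 6 An Example

### 6.1 An Exact Recursion

Take $n=2$, and minimize $X_{22}$ subject to $X_{11}=1$. Assumption A holds. Consider the feasible points

$$X=\begin{bmatrix}1&x\\x&t\end{bmatrix},\qquad S=\begin{bmatrix}t&0\\0&1\end{bmatrix},\qquad x^2<t, \tag{17}$$

for which $X\bullet S=2t$ and $d=|x|\sqrt{2/t}$.

**Proposition 14** *With the HKM direction, one iteration maps (17) to a pair of the same form with $(x_+,t_+)=(\varphi x,\tau t)$. Consequently, every run of rule LS from a point (17) with $x\ne0$ satisfies $\limsup t_{k+1}/t_k\ge\tau_{LS}$, however the steps are chosen.*

**Proof:** Substitution in (3) and (4) verifies that

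$$\Delta X=-\begin{bmatrix}0&x/2\\x/2&t\end{bmatrix},\quad\Delta S=-\begin{bmatrix}t&0\\0&0\end{bmatrix},\quad\bar\Delta X=-\Big(\gamma+\frac\omega4\Big)\begin{bmatrix}0&x\\x&0\end{bmatrix},\quad\bar\Delta S=0 .$$

This gives the recursion. Under rule LS, $x_k$ never vanishes, and each iteration multiplies $x_k^2/t_k$ by $(1-\tau_k^2)^2/(16\tau_k)$. If $\limsup\tau_k<\tau_{LS}$, then $x_k^2/t_k\to\infty$, contradicting $X_k\succ0$. ∎

### 6.2 Some Observations

1. Raising the step fraction to one cannot make rule LS superlinear on this example. The doubled rule reaches the central path in one iteration, for any $\tau$.

2. Further correctors do not help. After a step of rule LS, another solve with the same matrix and right hand side $\tau tI-X_+S_+$ multiplies $x$ by $(1-\tau)/2$ and changes nothing else. So no fixed number of such correctors gives Q-superlinear convergence here.

3. At the ratio $\tau_{LS}$, two more digits cost about $1.66$ iterations. Table 2 of [7] reports between $1.2$ and $1.9$. This agreement is only suggestive, since our theorems are asymptotic and permit short bursts of faster progress.

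## 7 Conclusions and Future Work

Under Assumption A, the local behavior of a one-factorization iteration near the central path is governed by the number $\varphi=(1+\tau)/2-\gamma-\omega/4$. For the customary correctors it tends to $1/4$ as the step lengthens. Outside exceptional runs, this limits the sustained reduction of the gap to a factor of about 16 or 20 per iteration. Replacing the weight $\alpha^2$ by $2\alpha$ makes $\varphi$ vanish, and gives Q-order $\sqrt2$ with eventually the same two solves.

Several questions remain. The negative results concern points near the solution, or feasible points in the example. They do not assert that the particular run from $(\rho I,\rho I)$ avoids the exceptional set. We have not treated separate primal and dual step lengths, or problems with more than one optimal pair. All results are for exact arithmetic, and the effect of the doubled corrector in existing codes has yet to be tested.

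## References

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, "Complementarity and nondegeneracy in semidefinite programming", *Mathematical Programming*, 77 (1997), 111–128.

[2] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, "Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results", *SIAM Journal on Optimization*, 8 (1998), 746–768.

[3] B. Borchers, "CSDP, a C library for semidefinite programming", *Optimization Methods and Software*, 11 (1999), 613–623.

[4] M. Colombo and J. Gondzio, "Further development of multiple centrality correctors for interior point methods", *Computational Optimization and Applications*, 41 (2008), 277–305.

[5] C. C. Gonzaga and R. A. Tapia, "On the quadratic convergence of the simplified Mizuno–Todd–Ye algorithm for linear programming", *SIAM Journal on Optimization*, 7 (1997), 66–85.

[6] M. Kojima, M. Shida and S. Shindoh, "Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs", *Mathematical Programming*, 80 (1998), 129–160.

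[7] C.-J. Lin and R. Saigal, "An infeasible start predictor corrector method for semi-definite linear programming", Technical Report 95-31, Department of Industrial and Operations Engineering, University of Michigan, 1995.

[8] Z. Lu and R. D. C. Monteiro, "Error bounds and limiting behavior of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$", *SIAM Journal on Optimization*, 15 (2005), 348–374.

[9] Z.-Q. Luo, J. F. Sturm and S. Zhang, "Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming", *SIAM Journal on Optimization*, 8 (1998), 59–81.

[10] S. Mehrotra, "On the implementation of a primal-dual interior point method", *SIAM Journal on Optimization*, 2 (1992), 575–601.

[11] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, "Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization", arXiv:2611.07080, 2026.

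[12] R. D. C. Monteiro, "Primal-dual path-following algorithms for semidefinite programming", *SIAM Journal on Optimization*, 7 (1997), 663–678.

[13] R. D. C. Monteiro and Y. Zhang, "A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming", *Mathematical Programming*, 81 (1998), 281–299.

[14] F. A. Potra and R. Sheng, "A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming", *SIAM Journal on Optimization*, 8 (1998), 1007–1028.

[15] F. A. Potra and R. Sheng, "Superlinear convergence of interior-point algorithms for semidefinite programming", *Journal of Optimization Theory and Applications*, 99 (1998), 103–119.

[16] M. Preiß and J. Stoer, "High-order long-step methods for solving semidefinite linear complementarity problems", *Control and Cybernetics*, 32 (2003), 659–670.

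[17] C.-K. Sim, "Superlinear convergence of an interior point algorithm on linear semi-definite feasibility problems", arXiv:2211.08215, 2022.

[18] K. C. Toh, M. J. Todd and R. H. Tütüncü, "SDPT3 – a Matlab software package for semidefinite programming, version 1.3", *Optimization Methods and Software*, 11 (1999), 545–581.

[19] S. J. Wright and Y. Zhang, "A superquadratic infeasible-interior-point method for linear complementarity problems", *Mathematical Programming*, 73 (1996), 269–289.

[20] M. Yamashita and Y. Yang, "A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding", arXiv:2609.34275, 2026.
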